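\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\cS}{\mathcal S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Complexity of Learning Assignment Valuations from Uniform Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An assignment valuation, or OXS function, maps a set of items $S\subseteq[n]$ to the weight of the best matching of $S$ into a fixed set of slots. Feldman and Kothari showed that coverage functions can be PAC and PMAC learned from uniform examples in fully polynomial time, and asked whether OXS functions can. We answer this question negatively, unconditionally for statistical query (SQ) algorithms and for all algorithms if local pseudorandom generators exist. The hardness holds for unweighted graphs and additive error $n^{1/2-\beta}$, for every $\beta>0$. A constant hypothesis already has error at most $\sqrt n/2$.

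We also give algorithms. Learning OXS functions from uniform examples reduces to agnostic learning of conjunctions. All OXS functions can be learned with error $\eps$ in time $\exp(O(n^{1/3}\log^2(n/\eps)))$, and in time $(n/\eps)^{O(\Delta)}$ when every slot accepts at most $\Delta$ items. The same bounds hold in the PMAC model. The algorithms predict equilibrium prices and never recover the graph.

Finally, under a small amount of adversarial noise, or under general product distributions, the SQ complexity becomes exponential in a power of $1/\eps$. In both settings coverage functions are learnable in time $n^{O(\log(1/\eps))}$.
\end{abstract}

\section{Introduction}
Let $w_{iv}\ge0$ be a weight for each \emph{item} $i\in[n]$ and each \emph{slot} $v$. The associated \emph{OXS function} maps $S\subseteq[n]$ to the maximum weight of a matching between $S$ and the slots. We identify $S$ with its indicator $x\in\zo^n$. The function has \emph{degree} at most $\Delta$ if it has a representation in which each slot has positive weight to at most $\Delta$ items. When all weights are $0$ or $1$ we call it a \emph{matching function}. Matching functions are the rank functions of transversal matroids.

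OXS functions come from the assignment game \cite{SS71}. They form the lowest class in the hierarchy of valuations of Lehmann, Lehmann and Nisan \cite{LLN06}, below gross substitutes, submodular and XOS functions. Balcan and Harvey \cite{BH18} initiated the study of learning such valuations from random examples. Under the uniform distribution, submodular functions with range $[0,1]$ can be learned with $\ell_1$-error $\eps$ in time $2^{\tilde O(\eps^{-4/5})}\poly(n)$ \cite{FV15}, and $2^{\Omega(\eps^{-2/3})}$ examples are necessary \cite{FKV13}.

Feldman and Kothari \cite{FK14} showed that coverage functions avoid this exponential dependence, and asked whether the same is true of OXS functions. There is no statistical obstacle, since polynomially many examples suffice \cite{BDFKNR12}. To our knowledge, no computational lower bound was known for this problem, and no algorithm was known to achieve an arbitrary inverse polynomial error in time $2^{o(n)}$.

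We show that the problem lies between two questions about disjunctions on \emph{non-uniform} inputs. It is at least as hard as learning sums of disjunctions over inputs generated by small formulas. It is no harder than distribution-independent agnostic learning of one disjunction.

\subsection{Our Results}
\subsubsection{Hardness on the uniform distribution}
An \emph{encoding of size $\sigma$} is a map $\phi:\zo^\sigma\to\zo^d$ whose coordinates are given by De Morgan formulas with at most $\sigma$ leaves in total.

\begin{theorem}\label{thm:red}
Suppose that for some $\beta>0$, matching functions can be learned from uniform examples with $\ell_1$-error $n^{1/2-\beta}$ in time $\poly(n)$. Then the following problem can be solved in time $\poly(\sigma)$ with probability $2/3-o(1)$. The input is an encoding $\phi$ of size $\sigma$, an integer $M\le\sigma$, and examples $(\omega,s(\phi(\omega)))$ with $\omega$ uniform, where $s$ is an unknown sum of $M$ non-empty monotone disjunctions. The output is a randomized predictor for $s\circ\phi$ that errs with probability at most $1/\sigma$.
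\end{theorem}

A matching function changes by at most $1$ when an item is added, so its variance is at most $n/4$. The exponent $1/2$ in the theorem is therefore the largest possible.

\begin{corollary}\label{cor:hard}
A learner as in Thm.~\ref{thm:red} would learn decision trees and disjoint DNF formulas from uniform examples in polynomial time. It would also refute the existence of local pseudorandom generators with arbitrary polynomial stretch (Assumption~\ref{as:prg}). Under that assumption, OXS functions are neither PAC nor PMAC learnable on the uniform distribution in fully polynomial time.
\end{corollary}

For statistical queries no assumption is needed, and the graphs can be sparse.

\begin{theorem}\label{thm:sq}
For every $\beta>0$, learning matching functions of degree at most $\log^3n$ on the uniform distribution with $\ell_1$-error $n^{1/2-\beta}$ has SQ complexity $n^{\Omega(\log n)}$.
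\end{theorem}

The proofs use K\"onig's theorem to write a matching function as the minimum of a coverage function plus a random linear term. We design the graph so that the minimizer evaluates a known circuit on the input. The unknown coverage function is then read at the output of this circuit, which need not have independent coordinates.

\subsubsection{PAC and PMAC learning}
\begin{theorem}\label{thm:pac}
OXS functions with range in $[0,1]$ can be PAC learned from uniform examples with $\ell_1$-error $\eps$ in each of the following running times:
\begin{enumerate}
\item $\exp(O(n^{1/3}\log^2(n/\eps)))$;
\item $(n/\eps)^{O(\Delta)}$, if the degree is at most $\Delta$;
\item $\poly(n/\eps,\ T(\poly(n/\eps)))$, if conjunctions on $N$ variables can be agnostically learned over all distributions with excess error $1/N$ in time $T(N)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pmac}
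The bounds of Thm.~\ref{thm:pac}, with $\gamma\delta$ in place of $\eps$, hold for PMAC learning OXS functions of any range with factor $1+\gamma$ on a $1-\delta$ fraction of the points.
\end{theorem}

Thus learning is fully polynomial for constant degree. For degree $\log^3 n$ it takes quasi-polynomial time, and Thm.~\ref{thm:sq} gives a quasi-polynomial SQ lower bound.

The algorithm rests on two facts. The marginal values of the items form an optimal solution of the dual matching program. Their correlation with any known function can also be estimated from uniform examples. We improve a predictor of these marginal values until its error is uncorrelated with every possible subgradient of the dual objective \emph{at the predicted point}. These subgradients are built from conjunctions. By convexity, the prediction is then a nearly optimal dual solution for the unknown graph.

\subsubsection{Agnostic learning and product distributions}
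Coverage functions are agnostically learnable in time $n^{O(\log(1/\eps))}$ on every product distribution \cite{FK14}. For OXS functions, either of these two extensions makes the problem exponentially hard.

\begin{theorem}\label{thm:agn}
Let $K\le n^{1/4}$ be sufficiently large. Both of the following problems have SQ complexity $2^{K^{\Omega(1)}}$:
\begin{enumerate}
\item PAC learning matching functions with $\ell_1$-error $\sqrt n/K$ on a known product distribution whose marginals lie in $\{1/2,1\}$;
\item agnostically learning matching functions with excess $\ell_1$-error $\sqrt n/K$ on the uniform distribution, even if some matching function of degree $O(\log n)$ has error at most $2n^{1/4}$.
\end{enumerate}
For $K=n^{\Omega(1)}$, a polynomial-time algorithm for either problem would learn polynomial-size Boolean formulas from uniform examples in polynomial time.
\end{theorem}

The last conclusion is impossible if factoring Blum integers is hard \cite{Kha93}. The SQ bound has the right form. On a product distribution, a $1$-Lipschitz function satisfies $\sum_S|S|\hat f(S)^2\le n/4$, so it is within $\sqrt n/(2K)$ of a polynomial of degree $K^2$. Hence $\ell_1$ regression \cite{KKMS08} solves both problems in time $n^{O(K^2)}$.

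\subsection{Related Work}
Balcan, Constantin, Iwata and Wang \cite{BCIW12} learn OXS functions without distributional assumptions, with approximation factors that depend on the size of the representation. Badanidiyuru et al.\ \cite{BDFKNR12} obtain factor $1+\gamma$ by a computationally inefficient method. Feldman and Kothari \cite{FK14} reduce disjoint DNF to coverage functions on general distributions, and reduce PMAC learning to PAC learning. We adapt both reductions. Foroughmand-Araabi and Goliaei \cite{FG26} recently proved a superpolynomial SQ lower bound on the uniform distribution for another class discussed in \cite{FK14}, monotone DNF.

That marginal values are dual optimal is due to Demange \cite{Dem82} and Leonard \cite{Leo83}. Our update rule is the usual one for making a residual uncorrelated with a class of tests \cite{TTV09,HKRR18}. Our use of convexity is related to omniprediction \cite{GKRSW22}. The exponent $1/3$ is that of DNF learning \cite{KS04} and of the agnostic learner for disjunctions of Diakonikolas, Kane and Ren \cite{DKR25}. Lem.~\ref{lem:aud} extends the idea of the latter to ordered coordinates.

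The hardness construction uses pseudo-complements for slice functions \cite{Ber82}, which also appear in hardness results for monotone circuits \cite{DLMSWW09}. It simulates gates with geometrically decreasing capacities, as in the P-completeness of maximum flow \cite{GSS82}. The encoding of a local generator by disjunctions is due to Daniely and Vardi \cite{DV21}. They, and Chen et al.\ \cite{CGKM22}, also switch off a hard function near ambiguous inputs, as we do.

\section{Preliminaries}
Logarithms are in base $2$. Expectations and norms refer to the uniform distribution unless stated otherwise. We assume that $n\ge2$.

Every OXS function has a representation with at most $n^2$ slots and no larger degree. Indeed, keep only the $n$ heaviest edges at each item. If a matching uses a discarded edge, then one of the kept slots of that item is free and can be used instead.

Suppose that the non-isolated items of an unweighted graph are partitioned into a set $V$ of \emph{types}, and that items of one type have the same neighbors. Let $y_t$ be the number of items of type $t$ in $x$. For $z\in\zo^V$, let $c(z)$ be the number of slots adjacent to some type $t$ with $z_t=1$. Thus $c$ is a sum of monotone disjunctions, one per slot. By K\"onig's theorem, the matching function is
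\begin{equation}\label{eq:konig}
f(x)=\min_{z\in\zo^V}\Big\{c(z)+\sum_{t\in V}y_t(1-z_t)\Big\}.
\end{equation}

\subsection{Learning Models}
A PAC learner receives independent examples $(x,f(x))$. With probability at least $2/3$ it outputs a circuit $h$ with $\E|h-f|\le\eps$. A PMAC learner must instead achieve $\pr[h\le f\le(1+\gamma)h]\ge1-\delta$. These learners are \emph{fully polynomial} if they run in time $\poly(n,1/\eps)$, for targets with range $[0,1]$, and $\poly(n,1/\gamma,1/\delta)$ respectively. An agnostic learner receives arbitrary bounded labels. Its \emph{excess error} is measured against the best function in the class.

An SQ algorithm \cite{Kea98} submits functions $\psi(x,\ell)\in[-1,1]$ and receives $\E\psi(x,f(x))$ up to an adversarial error $\tau$. A problem has \emph{SQ complexity} at least $Q$ if no algorithm solves it with fewer than $Q$ queries when $\tau=1/Q$.

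We use Goldreich's generator \cite{Gol00} in the form assumed in \cite{DV21}.

\begin{assumption}\label{as:prg}
For every $a>1$ there are a constant $\kappa$ and a predicate $P:\zo^\kappa\to\zo$ with the following property. Draw a uniform seed $\xi\in\zo^N$ and $N^a$ independent uniform ordered $\kappa$-tuples of distinct indices. No polynomial-time algorithm that is given the tuples distinguishes the bits $P(\xi_{i_1},\dots,\xi_{i_\kappa})$ from uniform bits with advantage more than $1/3$.
\end{assumption}

\section{Learning OXS Functions on the Uniform Distribution}
Let $f:\zo^n\to[0,1]$ be an OXS function of degree at most $\Delta\le n$ with $m\le n^2$ slots. All its weights lie in $[0,1]$.

\subsection{Structural Results}
Define the \emph{price} of item $i$ to be $p_i(x)=f(x)-f(x-e_i)$ if $x_i=1$, and $p_i(x)=1$ if $x_i=0$. For $q\in[0,1]^n$ let
\[
U_v(q)=\max\Big\{0,\ \max_i\,(w_{iv}-q_i)\Big\},\qquad
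\mathrm{Dual}(x,q)=\sum_ix_iq_i+\sum_vU_v(q).
\]
A proof of the next lemma is included in App.~\ref{app}.

\begin{lemma}[\cite{Dem82,Leo83}]\label{lem:dual}
For all $x$ and $q$ we have $\mathrm{Dual}(x,q)\ge f(x)$. Equality holds for $q=p(x)$.
\end{lemma}

A \emph{$\Delta$-box} is the indicator of a conjunction of lower bounds, strict or not, on at most $\Delta$ coordinates of a vector. The constant $1$ is a box. For $q\in[0,1]^n$ set $a^{(0)}(q)=q$. For $i\in[n]$, let $a^{(i)}(q)$ have $i$-th coordinate $-q_i$ and $j$-th coordinate $q_j-q_i$ for $j\ne i$.

The following lemma certifies a hypothesis by conditions that do not mention the graph.

\begin{lemma}\label{lem:cert}
Let $h:\zo^n\to[0,1]$ and $q:\zo^n\to[0,1]^n$, with $q_i(x)=1$ whenever $x_i=0$. Suppose that for every $\Delta$-box $B$ and every $i\in[n]$,
\[
\big|\E[(p_i-q_i)B(a^{(i)}(q))]\big|\le2\eta,\qquad
\big|\E[(f-h)B(q)]\big|\le\eta,\qquad
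\Big|\E\Big[(f-h)\Big(h-\sum_jx_jq_j\Big)\Big]\Big|\le n\eta .
\]
Then $\E[(f-h)^2]\le7n^3\eta$.
\end{lemma}
\begin{proof}
Let $g(x)=\mathrm{Dual}(x,q(x))$. Let $J_{iv}(x)$ indicate that $U_v(q)>0$ and that $i$ is the least index attaining the maximum in $U_v(q)$. Explicitly, $J_{iv}=1$ when $-q_i>-w_{iv}$ and $q_j-q_i\ge w_{jv}-w_{iv}$ for all $j\neq i$, with strict inequality for $j<i$. If $w_{iv}=0$, then $J_{iv}\equiv0$. Otherwise the conditions with $w_{jv}=0$ follow from the first one, so $J_{iv}$ is a $\Delta$-box in $a^{(i)}(q)$.

We have $U_v(q)=\sum_iJ_{iv}(w_{iv}-q_i)$ and $U_v(p)\ge\sum_iJ_{iv}(w_{iv}-p_i)$. Also $p_i=q_i$ when $x_i=0$. Lem.~\ref{lem:dual} now gives
\[
0\le g-f\le\sum_i(p_i-q_i)\Big(\sum_vJ_{iv}-1\Big).
\]
Hence $\E|g-f|\le2n(m+1)\eta$.

Next,
\[
U_v(q)=1-\int_0^1\prod_i\mathbf 1[q_i\ge w_{iv}-\theta]\,d\theta ,
\]
and the integrand is a $\Delta$-box in $q$. So $|\E[(f-h)U_v(q)]|\le2\eta$. Since $g-h=\sum_vU_v(q)-(h-\sum_jx_jq_j)$,
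\[
\E(f-h)^2=\E[(f-h)(f-g)]+\E[(f-h)(g-h)]\le\big(2n(m+1)+2m+n\big)\eta\le7n^3\eta.\qedhere
\]
\end{proof}

\subsection{Finding a Violated Condition}
\begin{definition}
Let $(a,\ell)$ have an arbitrary distribution on $[L]^n\times[-1,1]$. An \emph{auditor} for $\Delta$-boxes with accuracy $\eta$ and cost $\Lambda$ receives samples of $(a,\ell)$, runs in time $\Lambda$, and lists circuits $t:[L]^n\to[-1,1]$. If $|\E[\ell B(a)]|>\eta$ for some $\Delta$-box $B$, then with probability at least $1/2$ some listed circuit satisfies $\E[\ell t(a)]\ge1/\Lambda$.
\end{definition}

\begin{lemma}\label{lem:aud}
There are auditors with the following costs:
\begin{enumerate}
\item $\exp(O(n^{1/3}\log^2(nL/\eta)))$;
\item $(nL)^{O(\Delta)}/\eta$;
\item $\poly(nL/\eta,\ T(nL+\lceil2/\eta\rceil))$, for $T$ as in Thm.~\ref{thm:pac}.
\end{enumerate}
\end{lemma}
\begin{proof}
For (2), list all $\Delta$-boxes with both signs.

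For (3), a box is a conjunction of the $nL$ features $\mathbf 1[a_j\ge\theta]$. Replace $\ell$ by a random sign with mean $\ell$ and run the agnostic learner, padding with dummy variables. Its $\pm1$-valued output $H$ has excess error at most $\eta/2$, so $\E[\ell H]\ge\E[\ell(2B-1)]-\eta$. Thus $t=(H+1)/2$ satisfies $\E[\ell t]\ge\E[\ell B]-\eta/2$. Repeat with $-\ell$ and negate the resulting $t$.

For (1), let $r=\lceil n^{2/3}\rceil$. For $\theta,b\in[L+1]^n$ define
\[
V_\theta(a)=|\{j:a_j<\theta_j\}|,\qquad B_\theta=\mathbf 1[V_\theta=0],\qquad R_b=\mathbf 1[V_b\le r].
\]
Draw a sample $X$ of $N=O(n\log(L+1)/\eta)$ points. By a union bound, with probability at least $1/2$ it meets every set $\{B_\theta=1,R_b=0\}$ that has probability more than $\eta/4$. Assume that it does.

\emph{A region on which few conditions fail.} Fix $\theta$. We claim that some $b\ge\theta$ is the coordinatewise minimum of at most $u=2n(1+\log N)/r$ sample points, and has no \emph{bad} sample point, meaning one with $B_\theta=1$ and $R_b=0$.

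Start with the empty minimum $b=(L+1,\dots,L+1)$. While bad points exist, replace $b$ by $\min(b,a)$ for a bad point $a$ chosen as follows. Suppose there are $N'$ bad points, of which $N_j$ have $j$-th coordinate below $b_j$. Then $\sum_jN_j>rN'$. If $a$ is among the lowest $\lceil N_j/2\rceil$ of these $N_j$ points in coordinate $j$, then the update reduces $N_j$ by at least half. By averaging, some bad point does this for at least $r/2$ coordinates, and we choose it. No $N_j$ ever increases, and each can be halved at most $1+\log N$ times. This proves the claim. For this $b$ we have $\pr[B_\theta=1,R_b=0]\le\eta/4$.

\emph{Approximation on the region.} A scaled Chebyshev polynomial gives $Q$ of degree $D=O(\sqrt r\log(2/\eta))$ with $Q(0)=1$ and $|Q|\le\eta/4$ on $[1,r]$. Since $b\ge\theta$, we have $V_\theta\le r$ wherever $R_b=1$. Therefore $\E|B_\theta-R_bQ(V_\theta)|\le\eta/2$. By Newton's interpolation formula,
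\[
R_b\,Q(V_\theta)=\sum_{|S|\le\min(D,r)}\lambda_{|S|}\,R_b\prod_{j\in S}\mathbf 1[a_j<\theta_j],
\]
where $\lambda_i$ is the $i$-th forward difference of $Q$ at $0$, so $|\lambda_i|\le2^i$. The coefficients have total magnitude at most $(3n)^D$. If $|\E[\ell B_\theta]|>\eta$, then one of the functions $R_b\prod_{j\in S}\mathbf 1[a_j<\theta_j]$ has correlation at least $\eta/(2(3n)^D)$ with $\ell$ or with $-\ell$.

The auditor lists all such functions with both signs. There are at most $2(N+1)^u(n(L+1)+1)^D$ of them, which gives the stated cost.
\end{proof}

\subsection{PAC Learning}
\begin{proof}[Proof of Thm.~\ref{thm:pac}]
Set $\eta=1/\lceil7n^3/\eps^2\rceil$ and $L=2/\eta+1$. Identify the multiples of $\eta$ in $[-1,1]$ with $[L]$. Take an auditor of accuracy $\eta$ and cost $\Lambda$, and set $\alpha=\frac12\min(\eta,1/\Lambda)$.

We maintain circuits $h,\tilde p_1,\dots,\tilde p_n$ with values in $[0,1]$, such that $\tilde p_i(x)=1$ when $x_i=0$. Initially $h\equiv0$ and $\tilde p_i\equiv1$. Let $q$ be $\tilde p$ rounded to the nearest multiples of $\eta$. The \emph{residuals} are $r_0=f-h$ and $r_i=p_i-\tilde p_i$.

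An example $(x,f(x))$ gives the pair $(a^{(0)}(q(x)),\ell_0)$ with $\ell_0=r_0(x)$. For $i\ge1$, let $x'$ be $x$ with its $i$-th bit set to $1$. The example also gives the pair $(a^{(i)}(q(x')),\ell_i)$, where
\[
\ell_i=\tfrac13\big(2(2x_i-1)f(x)-\tilde p_i(x')\big)\in[-1,1].
\]
Given $x'$, the point $x$ is equally likely to be $x'$ or $x'-e_i$. Hence $\E[\ell_i\mid x']=r_i(x')/3$. Since $r_i$ vanishes when $x_i=0$, every function $t$ satisfies
\begin{equation}\label{eq:est}
\E[r_i(x)t(x)]=\tfrac32\E[\ell_i\,t(x')].
\end{equation}

The algorithm repeats the following round.
\begin{enumerate}
\item For each $i\in\{0,\dots,n\}$, run the auditor $O(\log(n/\alpha))$ times on pairs $(a^{(i)},\ell_i)$. Each listed circuit, composed with $x\mapsto a^{(i)}(q(x))$, is a \emph{candidate} for $i$. The two functions $\pm(h-\sum_jx_jq_j)/n$ are additional candidates for $0$.
\item Using fresh examples and \eqref{eq:est}, estimate $\E[r_it]$ within $\alpha/2$ for every $i$ and every candidate $t$ for $i$.
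\item If all estimates are below $3\alpha/2$, return $h$. Otherwise take $(i,t)$ with estimate at least $3\alpha/2$. Add $\alpha t$ to $h$ if $i=0$, and add $\alpha x_it$ to $\tilde p_i$ if $i\ge1$. Clip the result to $[0,1]$.
\end{enumerate}

We choose the sample sizes so that, with probability at least $2/3$, all estimates and repeated audits succeed in the first $1+(n+1)/\alpha^2$ rounds. Each update then has $\E[r_it]\ge\alpha$. It decreases $\E[r_i^2]$ by at least $\alpha^2$, and clipping can only decrease it further. Initially $\sum_i\E[r_i^2]\le n+1$, so the algorithm stops within these rounds.

When it stops, no candidate has correlation $2\alpha$ or more. This gives the third condition of Lem.~\ref{lem:cert}. It also gives $|\E[\ell_iB(a^{(i)})]|\le\eta$ for all $i$ and all $\Delta$-boxes $B$. The case $i=0$ is the second condition. The first condition follows from \eqref{eq:est} and $|q_i-\tilde p_i|\le\eta/2$. Therefore $\E|f-h|\le\sqrt{7n^3\eta}\le\eps$.

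All predictors are kept in one circuit, which grows additively in each round. The running time is $\poly(n,1/\eps,\Lambda)$, and Lem.~\ref{lem:aud} gives the three bounds.
\end{proof}

\subsection{PMAC Learning}
We use a simplified form of the subcube decomposition of \cite{FK14}. Deleting an item preserves the OXS property and does not increase the degree.

\begin{proof}[Proof of Thm.~\ref{thm:pmac}]
Draw $O(\log(n/\delta)/\delta)$ examples, and let $\mu_j$ be the least label among those that contain item $j$. With high probability, $\pr[f<\mu_j\mid x_j=1]\le\delta/4$ for every $j$. Choose $j$ with $\mu=\mu_j$ largest. Since $f$ is monotone and subadditive, $\mu\ge\max_if(e_i)\ge\|f\|_\infty/n$. If $\mu=0$, return $0$.

Otherwise apply Thm.~\ref{thm:pac} to $f/(n\mu)$ with error $\gamma\delta/(16n)$. After rescaling we have $h$ with $\E|h-f|\le\gamma\delta\mu/16$. By Markov's inequality, $\pr[|h-f|>\gamma\mu/2\mid x_j=1]\le\delta/4$. So $h'=\max(\mu,h-\gamma\mu/2)$ satisfies
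\[
h'\le f\le h'+\gamma\mu\le(1+\gamma)h'
\]
on all but a $\delta/2$ fraction of the points with $x_j=1$.

Use $h'$ on these points and recurse on $x_j=0$. Stop after $\lceil\log(2/\delta)\rceil$ levels, or when no items remain, and output $0$ on the remaining subcube. The total error is at most $\delta$. An example from any of the subcubes costs $O(1/\delta)$ examples in expectation. Repetition and validation make all calls to the PAC learner succeed with high probability.
\end{proof}

\section{Hardness on the Uniform Distribution}\label{sec:hard}
Fix a sufficiently large $\sigma$, an encoding $\phi:\zo^\sigma\to\zo^d$ of size $\sigma$, and an integer $1\le M\le\sigma$. Let $\cS$ be the set of functions $s:\zo^d\to\{0,\dots,M\}$ with $s(0^d)=0$ and $s(1^d)=M$. It contains every sum of $M$ non-empty monotone disjunctions. Other members of $\cS$ are used in Sec.~\ref{sec:agn}.

\subsection{The Construction}
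\paragraph{A monotone encoding.}
Let $k=200\sigma^5$. Split $u\in\zo^k$ into $2\sigma$ blocks $u^{j,0},u^{j,1}$ of equal length, for $j\in[\sigma]$, and set $D_j(u)=|u^{j,1}|-|u^{j,0}|$. Call $u$ \emph{valid} if $|u|=k/2$ and $|D_j(u)|>\sigma$ for every $j$. For valid $u$ let $\omega_j(u)=\mathbf 1[D_j(u)>0]$.

Every point mass of $\mathrm{Bin}(N,1/2)$ is at most $1/\sqrt N$, and for even $N$ the central one is at least $1/\sqrt{2N}$. Conditioning on one pair of blocks at a time gives
\begin{equation}\label{eq:valid}
\pr[u\text{ is valid}]\ge\frac1{\sqrt{2k}}-\sigma\cdot\frac{3\sigma}{\sqrt{200\sigma^4}}\cdot\sqrt{\frac2k}\ge\frac{0.4}{\sqrt k}.
\end{equation}
Define
\[
\Phi(u)=\begin{cases}1^d&\text{if }|u|>k/2,\\ \phi(\omega(u))&\text{if $u$ is valid},\\ 0^d&\text{otherwise.}\end{cases}
\]

A \emph{gate} $g$ has at most $k$ inputs and outputs $1$ exactly when at most $e_g$ of them are $0$, where $0\le e_g<k$. Each coordinate of $\Phi$ is computed by a tree of gates with depth $O(\log\sigma)$ and size $\poly(\sigma)$, which can be built in polynomial time as follows.

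Counting and comparison have polynomial-size formulas, so on the slice $|u|=k/2$ the coordinate has one too. Balance this formula and push its negations to the leaves. Replace each $\neg u_i$ by the gate ``at least $k/2$ of the other bits are $1$'', which equals $\neg u_i$ on the slice. Finally, take the AND with ``$|u|\ge k/2$'' and then the OR with ``$|u|>k/2$''.

\paragraph{The graph.}
Let $A$ be an integer, fixed below. A gate at distance $l$ from the root of its tree has \emph{weight} $W_g=5^{l+1}\sigma A$. There is one type for each gate and one for each of the $k$ input bits.
\begin{itemize}
\item Gate $g$ has $2(2e_g+1)W_g$ items. For each input $t$ of $g$, there are $2W_g$ slots adjacent to exactly the types $g$ and $t$.
\item Input $i$ has $T$ items, where $T$ is odd. There are $(T-1)/2$ slots adjacent only to type $i$.
\end{itemize}
Choose $\Gamma=\poly(\sigma)$ so that there are at most $\Gamma$ gates, and the first rule creates at most $\Gamma A$ items and at most $\Gamma A$ slots. Let $C$ be an absolute constant with $\sigma^C\ge500\sigma k^3\Gamma$. For any $n\ge\sigma^{4C}$, set $A=\lfloor\sqrt n/(20k^2\Gamma)\rfloor$, and let $T$ be the least odd integer that is at least $(12k\Gamma A)^2$. Then
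\begin{equation}\label{eq:A}
k^3\le n^{1/4}\le12\sigma\sqrt k\cdot\frac{\sqrt n}{\sigma^C}\le A\le\frac{\sqrt n}{\sigma^2}.
\end{equation}
The graph has at most $kT+\Gamma A\le n/2$ items. Add isolated items to reach $n$.

Let $c$ be the function in \eqref{eq:konig} for this graph. Let $z_{\rm out}\in\zo^d$ be the restriction of $z$ to the root gates. For $s\in\cS$ define
\begin{equation}\label{eq:psi}
\Psi_s(x)=\min_z\Big\{c(z)+\sum_ty_t(1-z_t)+A\,s(z_{\rm out})\Big\}.
\end{equation}
If $s$ is a sum of disjunctions, then $\Psi_s$ is a matching function. Its graph has $A$ additional slots for each disjunction, adjacent to the root gates that occur in it.

\subsection{Simulating Examples and Decoding Hypotheses}
For $x\in\zo^n$ let $u_i(x)=\mathbf 1[y_i>(T-1)/2]$, for $i\in[k]$. These bits are independent and uniform. Input $i$ is \emph{ambiguous} if $|y_i-(T-1)/2|\le\Gamma A$. Call $x$ \emph{regular} if at most $\sigma$ inputs are ambiguous and
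\[
|y_g-(2e_g+1)W_g|\le W_g/2\quad\text{for every gate }g.
\]
Call $x$ \emph{clean} if it is regular, no input is ambiguous, and $u(x)$ is valid.

Let $\omega_j(x)$ be $1$ if $D_j(u(x))>0$ and $0$ if $D_j(u(x))<0$. In case of a tie, let it be the bit of $x$ at the $j$-th isolated item.

\begin{lemma}\label{lem:prob}
A uniform $x$ is regular with probability at least $1-2^{-\sigma}$, and clean with probability at least $1/(6\sqrt k)$. The string $\omega(x)$ is uniform, also when $x$ is conditioned on being clean. Under either distribution, $x$ can be sampled given $\omega(x)$ in expected polynomial time.
\end{lemma}
\begin{proof}
Given $u(x)$, the inputs are ambiguous independently, each with probability at most $2(2\Gamma A+1)/\sqrt T\le1/(2k)$. So none is ambiguous with probability at least $1/2$, and more than $\sigma$ are ambiguous with probability at most $2^{-\sigma-1}$.

Gate $g$ has at most $4kW_g$ items. By Hoeffding's inequality its condition fails with probability at most $2e^{-W_g/(8k)}$. Since $W_g\ge A\ge k^3$, these probabilities sum to less than $2^{-\sigma-1}$. The gate counts are independent of the input counts, so \eqref{eq:valid} gives the bound for clean points.

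Consider the map that exchanges the items of blocks $(j,0)$ and $(j,1)$ and flips the bit of the $j$-th isolated item. This involution flips $\omega_j(x)$, fixes the other bits of $\omega(x)$, and preserves cleanliness. This proves uniformity. To sample $x$ with $\omega(x)=\omega$, draw a uniform point, or a uniform clean point, and apply the involutions for the bits that are wrong.
\end{proof}

The next lemma is the main step. It shows that a label depends on just one value of $s$, even when some inputs are ambiguous. This is needed because a learner with a large polynomial sample will see many ambiguous inputs.

\begin{lemma}\label{lem:sim}
There are polynomial-time functions $\Sim$ and $\pi$, independent of $s$, such that for all $s\in\cS$:
\begin{enumerate}
\item if $x$ is regular, then $\Psi_s(x)=\Sim\big(x,s(\phi(\omega(x)))\big)$;
\item if $x$ is clean, then $\Psi_s(x)=\pi(x)+A\,s(\phi(\omega(x)))$.
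\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ be regular and let $z$ attain the minimum in \eqref{eq:psi}. Suppose that $e$ inputs of gate $g$ are $0$ in $z$. With all other coordinates fixed, the objective at $z_g=1$ minus the objective at $z_g=0$ equals
\[
2W_ge-y_g+\rho .
\]
Here $\rho$ comes from the slots of the parent gate, or from $As$ if $g$ is a root. In both cases $|\rho|\le2W_g/5$. By regularity the difference is negative if $e\le e_g$ and positive if $e>e_g$. So every gate takes its correct value in $z$.

For an input $i$, the corresponding difference is $(T-1)/2-y_i+\rho$ with $0\le\rho\le\Gamma A$. So $z_i=u_i(x)$ unless $i$ is ambiguous. Let $Z$ be the set of $u\in\zo^k$ that agree with $u(x)$ on all unambiguous inputs. We have shown that
\[
\Psi_s(x)=\min_{u\in Z}\{\pi(x,u)+A\,s(\Phi(u))\},
\]
where $\pi(x,u)$ is the sum of the first two terms in \eqref{eq:psi} when the gates are evaluated on $u$. For clean $x$ we have $Z=\{u(x)\}$, which proves (2).

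Suppose that $u\in Z$ is valid. It differs from $u(x)$ in at most $\sigma$ positions and has $|D_j(u)|>\sigma$, so $\omega(u)=\omega(x)$. Thus $\Phi(u)\in\{0^d,1^d,\phi(\omega(x))\}$ for every $u\in Z$. It follows that $\Psi_s(x)=\Psi_{s'}(x)$ whenever $s,s'\in\cS$ agree at $\phi(\omega(x))$.

Given $b=s(\phi(\omega(x)))$, let $s'$ be the sum of $b$ copies of a variable that is $1$ in $\phi(\omega(x))$ and $M-b$ copies of a variable that is $0$ there. Such variables exist whenever they are needed, because $s(0^d)=0$ and $s(1^d)=M$. Define $\Sim(x,b)=\Psi_{s'}(x)$. This is the size of a maximum matching in a known graph, which proves (1).
\end{proof}

\begin{lemma}\label{lem:dec}
Any $h$ with $\E|h-\Psi_s|\le\sqrt n/\sigma^C$ can be converted, efficiently and without knowing $s$, into a randomized predictor for $s\circ\phi$ with error at most $1/\sigma$.
\end{lemma}
\begin{proof}
On input $\omega$, sample a clean $x$ with $\omega(x)=\omega$. Output the integer nearest to $(h(x)-\pi(x))/A$. An error requires $|h(x)-\Psi_s(x)|\ge A/2$. For uniform $\omega$, the point $x$ is a uniform clean point. By Markov's inequality and \eqref{eq:A}, the error probability is at most $12\sqrt k\,\E|h-\Psi_s|/A\le1/\sigma$.
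\end{proof}

\subsection{Reduction from Learning Coverage Functions}
\begin{proof}[Proof of Thm.~\ref{thm:red}]
We may assume that $\beta\le1/2$. Set $n=\lceil\sigma^{2C/\beta}\rceil$. Then $n\ge\sigma^{4C}$ and $n^{1/2-\beta}\le\sqrt n/\sigma^C$.

For each example $(\omega,b)$, sample $x$ with $\omega(x)=\omega$ and give $(x,\Sim(x,b))$ to the learner. The points $x$ are independent and uniform. Except with probability $\poly(\sigma)2^{-\sigma}$ they are all regular, and then all labels are exact values of the matching function $\Psi_s$. Apply Lem.~\ref{lem:dec} to the hypothesis.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:hard}]
Let $\phi$ list the variables of a disjoint DNF formula and their negations. If the formula has $M$ terms, then it equals $M-s\circ\phi$, where $s$ is the sum of the negated terms. Choose $\sigma$ larger than $M$, $1/\eps$ and twice the number of variables. Try each value of $M$ and test the resulting predictors. Decision trees are a special case.

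For Assumption~\ref{as:prg}, let $\sigma=N^2$. Read the first $\kappa\lceil\log N\rceil$ bits of $\omega$ as indices $i_1,\dots,i_\kappa$. They form a \emph{legal} tuple, that is, distinct elements of $[N]$, with probability at least $2^{-\kappa-1}$. Let $\phi_{j,i}(\omega)$ indicate that the tuple is legal and $i_j=i$. For fixed $\kappa$ and large $N$, this is an encoding of size $\sigma$. Let $M=|P^{-1}(1)|$ and
\[
s(z)=\sum_{b\in P^{-1}(1)}\ \bigvee_{(j,i):\,\xi_i\ne b_j}z_{j,i}.
\]
The disjunctions are non-empty unless $\xi$ is constant, which has probability $2^{1-N}$. On a legal tuple, $s(\phi(\omega))=M-P(\xi_{i_1},\dots,\xi_{i_\kappa})$. On other tuples it is $0$. Hence the output of the generator supplies examples for Thm.~\ref{thm:red}.

The number of examples needed is at most $N^a-10$, for a constant $a$ that depends on the learner but not on $\kappa$ or $P$. Run the algorithm with its time bound enforced, and test the predictor on ten unused tuples. For the generator, all ten predictions are correct with probability at least $2/3-o(1)$. For uniform bits this probability is at most $2^{-10}$. This contradicts the assumption.

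Finally, a fully polynomial PAC learner applied to $f/n$ with $\eps=1/n$ achieves $\ell_1$-error at most $1$ on matching functions $f$. So does a fully polynomial PMAC learner with $\gamma=\delta=1/(2n)$, once its hypothesis is clipped to $[0,n]$.
\end{proof}

\subsection{Statistical Query Lower Bound}
We use the standard argument for parities \cite{BFJKMR94}.

\begin{lemma}\label{lem:sq}
Let $\chi$ range over $N$ distinct parities on $\zo^\sigma$, where $N$ is sufficiently large. Suppose that each target $f_\chi$ satisfies $f_\chi(x)=S(x,\chi(\omega(x)))$ except with probability $N^{-1/3}/4$, for one function $S$. Suppose also that a successful hypothesis for $f_\chi$ can be converted, independently of $\chi$, into a predictor for $\chi$ with error at most $1/4$. Then learning these targets has SQ complexity $\Omega(N^{1/3})$.
\end{lemma}
\begin{proof}
Let $\tau=N^{-1/3}$ and view parities as $\pm1$-valued. For a query $\psi$ and $b\in\{-1,1\}$, write
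\[
\E[\psi(x,S(x,b))\mid\omega(x)=\omega]=\psi_0(\omega)+b\,\psi_1(\omega),
\]
where $|\psi_1|\le1$. The answer $\E\psi_0$ is within $\tau$ of the truth unless $|\E[\psi_1\chi]|>\tau/2$. By Parseval's identity this excludes at most $4/\tau^2$ parities.

Fix the learner's randomness and give these answers to its at most $N^{1/3}/100$ queries. They are legal for at least $96\%$ of the targets. The resulting predictor has correlation $1/2$ or more with at most four parities. So the success probability for a random target is below $2/3$.
\end{proof}

Replacing the complete bipartite pieces of a graph by sparse random ones rarely changes its matching function. We prove this in App.~\ref{app}.

\begin{lemma}\label{lem:sparse}
Suppose that every type of an unweighted graph has at least $A$ items, and let $D\ge1$. Then there is a subgraph in which each slot has at most $D$ neighbors of each type, and whose matching function differs from the original on at most an $n^3e^{-D/8}+ne^{-A/8}$ fraction of the points.
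\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:sq}]
Assume that $\beta\le1/2$ and set $\sigma=\lfloor n^{\beta/(2C)}\rfloor\le n^{1/4}$. Let $\phi$ list $\lfloor\sigma/2\rfloor$ variables and their negations. Consider the parities on $r=\lfloor\log\sigma\rfloor$ of these variables. Their number $N$ satisfies $n^{\Omega(\log n)}\le N\le2^{(\log^2n)/16}$.

Each parity is a disjoint DNF with $M=2^{r-1}$ terms. In its $\zo$-valued form it therefore equals $M-s\circ\phi$, where $s$ is a sum of $M$ disjunctions of length $r$. Every slot in the graph of $\Psi_s$ is adjacent to at most $r$ types. Apply Lem.~\ref{lem:sparse} with $D=\lceil\log^2n\rceil$, and let $f_\chi$ be the resulting function. Its degree is at most $\log^3n$, and it differs from $\Psi_s$ with probability $o(N^{-1/3})$.

Since also $2^{-\sigma}=o(N^{-1/3})$, Lems.~\ref{lem:prob} and~\ref{lem:sim} give the first hypothesis of Lem.~\ref{lem:sq}. A successful hypothesis is within $n^{1/2-\beta}+1\le\sqrt n/\sigma^C$ of $\Psi_s$, so Lem.~\ref{lem:dec} gives the second.
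\end{proof}

\section{Agnostic Learning and Product Distributions}\label{sec:agn}
All gates in Sec.~\ref{sec:hard} are known to the learner. An unknown gate would leak its value through the fluctuation in the number of its items, and Thm.~\ref{thm:pac} exploits exactly this information. In the two settings of Thm.~\ref{thm:agn} the fluctuation can be removed, so we can hide an entire formula.

\begin{lemma}\label{lem:hide}
Let $F$ be a formula on $\lambda$ variables that is a complete binary tree of depth $H\ge1$, with AND and OR nodes and with literals at the leaves. There are a sum of monotone disjunctions $c_F$ and positive integers $b_g$ such that
\[
s_F(u)=\min_\zeta\Big\{c_F(u,\zeta)-\sum_gb_g\zeta_g\Big\},\qquad u\in\zo^{2\lambda},
\]
takes values in $\{0,\dots,M\}$ and satisfies
\[
s_F(0^{2\lambda})=0,\qquad s_F(1^{2\lambda})=M,\qquad s_F(\omega,\neg\omega)=M_0+F(\omega).
\]
The minimum is over Boolean $\zeta$. The numbers $b_g$, $M_0$ and $M$ depend only on $H$, and $M+\sum_gb_g=2^{O(H)}$. Each disjunction has at most two variables.
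\end{lemma}
\begin{proof}
We represent each node by a pair of wires, intended to carry its value and its negation. A leaf uses two coordinates of $u$.

Consider an internal node at distance $l$ from the root. There are four ways to choose one wire from each child. For each choice create an AND gate ($e_g=0$) and an OR gate ($e_g=1$), and give all eight gates weight $W_g=9^{l+1}$. By De Morgan's laws, two of these gates compute the node and its negation. They form the node's pair.

The variables $\zeta_g$ correspond to the gates. For each gate $g$ and each of its two inputs, put $2W_g$ copies of the disjunction of $\zeta_g$ and that input into $c_F$. Add one copy of the wire carrying the value of the root. Set $b_g=(2e_g+1)W_g$.

A gate feeds at most four other gates, each of weight $W_g/9$. If $e$ of its inputs are $0$, then raising $\zeta_g$ changes the objective by $(2e-2e_g-1)W_g+\rho$, with $0\le\rho\le8W_g/9$. Hence all gates are correct at a minimizer.

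The contribution of a gate, meaning its own disjunctions minus $b_g\zeta_g$, then depends only on $W_g$, $e_g$ and the values of its inputs. If $u=(\omega,\neg\omega)$, the four choices of wires at a node take each value in $\zo^2$ once. So the gates contribute a constant $M_0$ in total, and the extra term contributes $F(\omega)$. If $u$ is all zeros or all ones, then so is $\zeta$. These cases give the value $0$ and a value $M$ that depends only on $H$. Finally, $s_F$ is monotone because $c_F$ is, so its values lie between $0$ and $M$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:agn}]
Set $\sigma=\lfloor(K/3)^{1/C}\rfloor$, so that $n\ge\sigma^{4C}$ and $3\sqrt n/K\le\sqrt n/\sigma^C$. Choose $H=\Omega(\log\sigma)$ with $M+\sum_gb_g\le\sigma$ in Lem.~\ref{lem:hide}. Let $\phi$ list $\lambda\le\sigma/2$ variables and their negations. Then $s_F\in\cS$ for every formula $F$ of depth $H$.

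Extend the graph of Sec.~\ref{sec:hard} by a \emph{hidden} type for each $\zeta_g$, and by $A$ slots for each disjunction of $c_F$. Here $u$ is identified with $z_{\rm out}$. We take the hidden items from the unused isolated items, in positions that do not depend on $F$. If exactly $Ab_g$ items of each hidden type are present, then by \eqref{eq:konig} the maximum matching has size
\[
f_F(x)=\Psi_{s_F}(x)+A\sum_gb_g .
\]

For (1), give hidden type $g$ exactly $Ab_g$ items, each present with probability $1$. All other items are present with probability $1/2$. On this distribution $f_F$ coincides with a matching function. Lems.~\ref{lem:prob}--\ref{lem:dec} still apply, since they do not involve the hidden coordinates.

For (2), give hidden type $g$ exactly $2Ab_g$ items, and label uniform points by $f_F$. By \eqref{eq:A}, the $\ell_1$ distance from $f_F$ to the matching function of the graph is at most
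\[
\sum_g\E|y_g-Ab_g|\le\sum_g\sqrt{Ab_g}\le\sigma\sqrt A\le n^{1/4}.
\]
Every slot is adjacent to at most two types. So Lem.~\ref{lem:sparse} reduces the degree to $O(\log n)$ at an additional $\ell_1$ cost of at most $1$.

In both cases a successful hypothesis is within $2n^{1/4}+\sqrt n/K\le3\sqrt n/K$ of $f_F$. Lem.~\ref{lem:dec} converts it into a predictor for $F$ with error at most $1/\sigma$. By Lems.~\ref{lem:prob} and~\ref{lem:sim}, the label $f_F(x)$ can be computed from $x$ and $F(\omega(x))$, except with probability $2^{-\sigma}$.

Every parity on at most $\lambda$ variables has a formula of depth $2\lceil\log\lambda\rceil$. We can therefore take $\lambda=\sigma^{\Omega(1)}$ and apply Lem.~\ref{lem:sq} to the $2^\lambda-1$ non-empty parities. This proves the SQ bound.

Every polynomial-size formula can be balanced and padded to a complete tree of logarithmic depth. When $K=n^{\Omega(1)}$, the required $n$ is polynomial in the formula size and the inverse error. The simulation in the proof of Thm.~\ref{thm:red} then gives the last claim.
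\end{proof}

\section{Conclusions}
Unlike coverage functions, OXS functions are not learnable from uniform examples in fully polynomial time, either by SQ algorithms or, under Assumption~\ref{as:prg}, by any algorithm. Their dual prices can nevertheless be used to learn them in subexponential time, and in fully polynomial time when the degree is constant.

Three questions remain open.
\begin{enumerate}
\item For unrestricted degree and inverse polynomial error, our bounds are $n^{\Omega(\log n)}$ and $2^{\tilde O(n^{1/3})}$. Which is closer to the truth? Our two reductions tie this gap to the one for disjunctions, but they do not give an exact equivalence.
\item Can degree $\Delta$ be handled in time $2^{O(\Delta)}\poly(n/\eps)$?
\item Do exact value queries allow fully polynomial learning of OXS functions on the uniform distribution?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{BDFKNR12} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. SODA 2012.
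\bibitem{BCIW12} M.-F. Balcan, F. Constantin, S. Iwata, L. Wang. Learning valuation functions. COLT 2012.
\bibitem{BH18} M.-F. Balcan, N. Harvey. Submodular functions: learnability, structure, and optimization. SIAM J. Comput., 2018.
\bibitem{Ber82} S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
\bibitem{BFJKMR94} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
\bibitem{CGKM22} S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS 2022.
\bibitem{DLMSWW09} D. Dachman-Soled, H. Lee, T. Malkin, R. Servedio, A. Wan, H. Wee. Optimal cryptographic hardness of learning monotone functions. Theory of Computing, 2009.
\bibitem{DV21} A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
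\bibitem{Dem82} G. Demange. Strategyproofness in the assignment market game. Manuscript, \'Ecole Polytechnique, 1982.
\bibitem{DKR25} I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. COLT 2025.
\bibitem{FK14} V. Feldman, P. Kothari. Learning coverage functions and private release of marginals. COLT 2014. arXiv:1304.2079.
\bibitem{FKV13} V. Feldman, P. Kothari, J. Vondr\'ak. Representation, approximation and learning of submodular functions using low-rank decision trees. COLT 2013.
\bibitem{FV15} V. Feldman, J. Vondr\'ak. Tight bounds on low-degree spectral concentration of submodular and XOS functions. FOCS 2015.
\bibitem{FG26} M.-H. Foroughmand-Araabi, S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.
\bibitem{Gol00} O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.
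\bibitem{GSS82} L. Goldschlager, R. Shaw, J. Staples. The maximum flow problem is log space complete for P. Theoret. Comput. Sci., 1982.
\bibitem{GKRSW22} P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
\bibitem{HKRR18} \'U. H\'ebert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
\bibitem{KKMS08} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
\bibitem{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
\bibitem{Kha93} M. Kharitonov. Cryptographic hardness of distribution-specific learning. STOC 1993.
\bibitem{KS04} A. Klivans, R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. J. Comput. Syst. Sci., 2004.
\bibitem{LLN06} B. Lehmann, D. Lehmann, N. Nisan. Combinatorial auctions with decreasing marginal utilities. Games Econ. Behav., 2006.
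\bibitem{Leo83} H. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. J. Political Economy, 1983.
\bibitem{SS71} L. Shapley, M. Shubik. The assignment game I: the core. Int. J. Game Theory, 1971.
\bibitem{TTV09} L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}
\begin{proof}[Proof of Lem.~\ref{lem:dual}]
By linear programming duality, $f(x)$ is the minimum of $\sum_ix_iq_i+\sum_vu_v$ over $q,u\ge0$ with $q_i+u_v\ge w_{iv}$ for all present items $i$. The choice $u_v=U_v(q)$ is feasible, which proves the inequality.

Fix a present item $i$. An optimal dual solution remains feasible when $i$ is deleted, so it has $q_i\le p_i(x)$. Now add a slot adjacent only to $i$, with weight $p_i(x)$. The maximum matching still has weight $f(x)$. An optimal dual solution for the new graph restricts to a feasible one for the old graph, so it gives the new slot value $0$. Its restriction is therefore optimal and has $q_i=p_i(x)$.

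If $(q,u)$ and $(q',u')$ are optimal, then $(q\vee q',u\wedge u')$ and $(q\wedge q',u\vee u')$ are feasible. Their values sum to $2f(x)$, so both are optimal. Taking coordinatewise maxima gives a single optimal solution with $q_i=p_i(x)$ for all present $i$. In it each $u_v$ takes its least feasible value. This value is $U_v(p(x))$, because absent items have $w_{iv}-p_i(x)\le0$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:sparse}]
We may assume that $n^2e^{-D/8}<1$. Let each slot keep $D$ independent uniform items from each adjacent type. Outside a set of measure $ne^{-A/8}$, at least a quarter of the items of every type are present. Fix such an $x$ and a maximum matching in the original graph.

Consider a type with $y$ present items. At most $y$ slots are matched to it. If these slots cannot all be matched to it in the subgraph, then by Hall's theorem some $j$ of them avoid some $y-j+1$ present items. Let $l=\min(j,y-j+1)\ge1$. There are at most $n^{2l}$ choices of the two sets. Each choice has probability at most
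\[
\exp\big(-Dj(y-j+1)/(4y)\big)\le e^{-Dl/8}.
\]
There are at most $n$ pairs consisting of a type and a value of $j$. So the maximum matching changes with probability at most $n^3e^{-D/8}$. Averaging over $x$ gives the required subgraph.
\end{proof}
\end{document}
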